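# UNIVERSAL ESTIMATION OF THE CONDITIONAL MEAN OF BOUNDED ERGODIC MARKOV SYSTEMS: POSSIBLE OUTSIDE A SET OF MEASURE ε, IMPOSSIBLE ALMOST EVERYWHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each ε > 0, one kernel algorithm is constructed that works for every bounded stationary ergodic Markov system with observed state. With probability 1 it converges to the exact one-step conditional mean, uniformly outside a set of stationary measure at most ε. No stability, mixing, continuity or density is assumed. The algorithm also covers bounded regression models whose input obeys the law of large numbers, under several types of coloured noise. If the noise correlations given the input merely tend to zero, convergence holds in probability, and no algorithm achieves more. The value ε = 0 cannot be reached. Any algorithm consistent for finite-memory systems with step characteristics fails for some uniformly stable scalar system: infinitely often it errs by nearly the whole range on nearly the whole state space.

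**Keywords:** Consistency, Dependent observations, Markov systems, Non-parametric identification, Recursive estimation.

## 1. PROBLEM STATEMENT

Consider a discrete-time system with a bounded finite-dimensional state,

$$X[t]=\Xi(t;X[t-1],e[t]). \tag{1}$$

Here $\Xi$ is Borel, the $e[t]$ are identically distributed, and each $e[t]$ is independent of all earlier states and noise values. The system is called *uniformly stable* if there are numbers $\delta_w\to0$ with the following property: two trajectories started at the same time from any two states, and driven by the same noise, are almost surely within $\delta_w$ of each other after $w$ steps. It is *exponentially stable* if $\delta_w$ decays geometrically. Stability is assumed only where this is stated.

The observations are pairs $(U[t],Y[t])$, $t\ge1$, with

$$Y[t]=m(U[t])+\xi[t]. \tag{2}$$

The regressor $U[t]$ lies in $[-C,C]^d$, where $1\le d\le\infty$. The product topology is used if $d=\infty$. The unknown characteristic $m$ is Borel, and $|m|,|Y[t]|\le C$. The constant $C$ is unknown. The regressor is required to have a limit distribution $\mu$, also unknown: for each bounded Borel $f$,

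$$\frac1t\sum_{s=1}^t f(U[s])\to\int f\,d\mu\quad\text{almost surely}. \tag{3}$$

Every stationary ergodic regressor satisfies (3). Below, $\|\cdot\|$ is the norm of $L^2(\mu)$, $\mathbf M$ denotes expectation, and $\mathcal U$ is the σ-algebra generated by the whole process $U$.

The noise $\xi$ is a finite sum of bounded sequences, each of one of the following types.

**(N1)** There is a filtration $(\mathcal F_t)$ such that $U[t]$ is $\mathcal F_{t-1}$-measurable, $\xi[t]$ is $\mathcal F_t$-measurable, and $\mathbf M\{\xi[t]\mid\mathcal F_{t-1}\}=0$.

**(N2)** The vector $U[t]$ and a scalar $\chi[t]$ consist of state components of an exponentially stable system (1). Their joint law does not depend on $t$, and $\xi[t]=\chi[t]-\mathbf M\{\chi[t]\mid U[t]\}$.

**(N3)** For each $\eta>0$ one can write $\xi=\xi'+\xi''$ so that the operator norms of the matrices $(\mathbf M\{\xi'[s]\xi'[s']\mid\mathcal U\})_{s,s'\le t}$ are bounded by a constant, and $\mathbf M\limsup_t t^{-1}\sum_{s\le t}\xi''[s]^2\le\eta$.

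**(N4)** $|\mathbf M\{\xi[s]\xi[s+\tau]\mid\mathcal U\}|\le r(\tau)$ for all $s,\tau$, where $r(\tau)\to0$ at an arbitrary, unknown rate.

These conditions cover the following situations.

*Observed state.* Take any stationary ergodic solution of a time-invariant system (1). Put $U[t]=X[t-1]$ and let $Y[t]$ be a bounded function of $X[t]$. Then $m$ is the one-step conditional mean, and (N1) holds.

*One state component regressed on another.* For the stationary solution of a time-invariant exponentially stable system, (N2) holds. The solution is a function of the past noise, so it is ergodic.

*Coloured noise.* A bounded, centred, strictly stationary noise that is independent of $U$ and has a spectral density satisfies (N3). Let $\xi'$ be its part carried by the frequencies where the density is below a large constant, and apply the ergodic theorem to $\xi''[s]^2$.

*Hidden state.* Let a time-invariant system also have a bounded stationary ergodic input $u$, independent of $e$, and let it be uniformly stable with the same $\delta_w$ for all inputs. Let $Y$ be a component of the stationary solution, $U[t]=(u[t],u[t-1],\dots)$, and $m(U[t])=\mathbf M\{Y[t]\mid\mathcal U\}$. Then (N3) holds. Take for $\xi'[t]$ the conditionally centred output of the system restarted at time $t-w$. This sequence is conditionally $w$-dependent, and $|\xi''|\le2\delta_w$.

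The aim is to estimate $m$ in all these models by one algorithm.

Let $K:[0,\infty)\to[0,\infty)$ be continuous and nonincreasing, with $K(0)>0$ and $y^pK(y)\to0$ as $y\to\infty$ for all finite $p\le d$. For finite $d$ put $(p_j,h_j)=(d,2^{-j})$. For $d=\infty$ let $(p_j,h_j)$ enumerate all pairs $(p,2^{-i})$ with $p,i\ge1$. Put $K_j(x,u)=K(|x-u|_{p_j}/h_j)$, where $|\cdot|_p$ is the Euclidean norm of the first $p$ coordinates. Starting from zero, and with $0/0=0$, run the fixed-bandwidth recursions

$$\begin{aligned}m_j[t](x)&=m_j[t-1](x)+\frac{K_j(x,U[t])}{R_j[t](x)}\big\{Y[t]-m_j[t-1](x)\big\},\\ R_j[t](x)&=R_j[t-1](x)+K_j(x,U[t]).\end{aligned} \tag{4}$$

Draw one number $\theta$ uniformly from $(0,1)$, independently of the data. Let $\mathcal P_l$ be the partition obtained by cutting each of the first $\min(l,d)$ coordinates at the points $\theta+2^{-l}\mathbb Z$. Fix nondecreasing positive integers $l(t)\to\infty$ with $l(t)^2=o(\log\log t)$. Define

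$$L_j[t]=\frac1t\sum_{s\le t}\big(Y[s]-m_j[s-1](U[s])\big)^2,\qquad L_*[t]=\min_g\frac1t\sum_{s\le t}\big(Y[s]-g(U[s])\big)^2, \tag{5}$$

where $g$ runs over the functions constant on the cells of $\mathcal P_{l(t)}$. For a tolerance $\varepsilon>0$, select

$$j_\varepsilon[t]=\min\{j\le t:\ L_j[t]-L_*[t]\le\theta\varepsilon\},\qquad f_\varepsilon[t]=m_{j_\varepsilon[t]}[t], \tag{6}$$

with $j_\varepsilon[t]=t$ if the set is empty. Finally, put $\varepsilon_k=8^{-k}\varepsilon$, let $\operatorname{sat}_k$ be truncation to $[-2^{1-k},2^{1-k}]$, and define

$$\hat m[t]=f_{\varepsilon_1}[t]+\sum_{k=1}^{t}\operatorname{sat}_k\big(f_{\varepsilon_{k+1}}[t]-f_{\varepsilon_k}[t]\big). \tag{7}$$

*Remark.* In the hidden-state example, inputs before time 1 may be replaced by zeros. This changes at most $p_j$ observations in (4) and at most $l(t)$ terms of $L_*[t]$, so it affects none of the limits below.

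## 2. MAIN RESULT

Chernyshov (n.d.) proposed to avoid mixing assumptions by letting the bandwidth of a recursive kernel estimate tend to a positive limit. For bounded exponentially stable systems he obtained almost sure convergence to a smoothed regression function, which in the present notation is

$$\Phi_j(x)=\frac{\int K_j(x,u)m(u)\,\mu(du)}{\int K_j(x,u)\,\mu(du)},\qquad x\in\operatorname{supp}\mu. \tag{8}$$

No bandwidth fixed in advance makes (8) accurate for all systems. This raises three questions. Can the data choose a positive limit with guaranteed accuracy? Is stability needed? Can the remaining error be removed?

Earlier positive results for general ergodic data fall into two groups.

The first group restricts $m$. Yakowitz et al. (1999) use a known Lipschitz constant, and Morvai et al. (1999) use known bounds on the variation. Kulkarni et al. (2002) allow arbitrary inputs, with continuous $m$ and conditionally independent outputs.

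The second group allows measurable $m$ but uses information about the process. In Steinwart et al. (2009), the regularization sequence depends on the process unless mixing rates are assumed. The closest result is that of Nobel and Adams (2001). They recover a measurable function when the input law is comparable to a known reference law and the noise is independent of the input, with known mixing rates.

On the negative side, Nobel (1999) showed that no procedure is consistent for all bounded stationary ergodic pairs. There the noise is unrestricted. Hanneke (2021, Theorem 6) proved an impossibility theorem for noise-free data, over a class of inputs that includes nonstationary processes. Neither statement decides the case of stationary Markov systems.

**Theorem 1.** *Let the bounded model (2) satisfy (3), let its noise be a finite sum of bounded terms of types (N1) to (N3), and let $\varepsilon>0$. For almost every $\theta$, the following statements hold with probability 1.*

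*(a) The index $j_\varepsilon[t]$ is eventually equal to a nonrandom $j$, so the selected bandwidth has a positive limit. Moreover, $f_\varepsilon[t]\to\Phi_j$ uniformly on $\operatorname{supp}\mu$, and $\|\Phi_j-m\|^2\le\varepsilon$.*

*(b) Estimate (7) converges uniformly on $\operatorname{supp}\mu$ to a nonrandom continuous function $\Phi$ such that*

$$\mu\{x:\Phi(x)\ne m(x)\}\le\varepsilon,\qquad\|\Phi-m\|^2\le\varepsilon .$$

*(c) Suppose a probability measure $\lambda$ and a constant $A$ with $A^{-1}\lambda\le\mu\le A\lambda$ are known. In (7), take $\varepsilon=1$ and replace $\operatorname{sat}_k$ by the projection onto the centred ball of radius $2^{1-k}\sqrt A$ in $L^2(\lambda)$. Then $\|\hat m[t]-m\|\to0$.*

*If terms of type (N4) are also present, the same limits hold in probability, and $P\{j_\varepsilon[t]=j\}\to1$.*

For a system with observed state, apply (b) to the $i$-th monomial of $X[t]$ with tolerance $2^{-i}\varepsilon$. This recovers all conditional moments, and hence the whole transition law, outside one set of measure at most $\varepsilon$. For bounded data, part (c) removes the need for known mixing rates from the result of Nobel and Adams.

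The next theorem shows that the exceptional set is unavoidable. Call a time-invariant system (1) on $[0,1)$ *elementary* if:

- $\delta_w=0$ for some $w$;
- its stationary law has a strictly positive step density;
- $m(x)=\mathbf M\,\Xi(x,e[1])$ is a step function.

Step functions have finitely many pieces. An *algorithm* is any sequence of estimates $\tilde m[t](x)$ that are jointly measurable in $x$, the data up to time $t$, and an independent randomization. Lebesgue measure is denoted by $\operatorname{mes}$.

**Theorem 2.** *Let $q\ge6$ be an integer. Suppose that an algorithm, given a stationary trajectory $X[0],\dots,X[t]$, satisfies*

$$\mathbf M\operatorname{mes}\{x:|\tilde m[t](x)-m(x)|>1/q\}\to0 \tag{9}$$

*for every elementary system. Then there are times $n_k\to\infty$ and a time-invariant uniformly stable system on $[0,1)$ with the following properties.*

*(a) Its stationary solution is ergodic and has a marginal density between $1/q$ and $q$.*

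*(b) $m(x)\le2/q$ outside a set of stationary measure at most $1/q$.*

*(c) With probability 1, for almost every $x$, $\tilde m[n_k](x)\ge1-3/q$ for all large $k$.*

Thus no algorithm is consistent, even in probability, for all bounded stationary ergodic Markov systems. Over this class the infimum of the guaranteed limiting error is zero, but it is not attained. Any algorithm that guarantees a limiting squared error $\varepsilon<1$ must be inconsistent for some elementary system. Theorem 2 also shows that Theorem 1(c) fails if the constant $A$ is unknown.

The last theorem shows that the conclusion under (N4) cannot be made almost sure, and that (N4) cannot be relaxed to decay on average.

**Theorem 3.** *Let $c<1/2$. Suppose an algorithm satisfies $P\{\|\tilde m[t]-m\|\le c\}\to1$ in every model (2), (3) with $\mu$ uniform on $[0,1]$ and with noise vanishing after a finite time. Then there are two models with $m=0$, a stationary ergodic uniform input, and a (nonstationary) $\pm1$-valued noise independent of the input, such that:*

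*(a) in the first, (N4) holds, but almost surely $\|\tilde m[t]\|\ge1-c$ infinitely often;*

*(b) in the second, $\sup_s n^{-1}\sum_{\tau=1}^n|\mathbf M\,\xi[s]\xi[s+\tau]|\to0$, but $\limsup_tP\{\|\tilde m[t]\|\ge1-c\}=1$.*

The idea behind Theorem 1 is that $L_*[t]$ measures the noise power, however slowly the averages (3) converge. Under (N4), the reason is that $o(\log t)$ parameters cannot fit a noise whose correlations tend to zero.

Several ingredients are classical. Rule (6) combines the discrepancy principle (Morozov, 1966) with prequential errors (Dawid, 1984). Series (7) follows a standard proof of Lusin's theorem. The covering argument of Lemma A1 is of the kind used to bound the rank of perturbed identity matrices (see Alon, 2009). Theorems 2 and 3 make one process imitate a sequence of simpler ones, as in Adams and Nobel (1998) and Hanneke (2021). The additional difficulty in Theorem 2 is that the whole state is observed. It is overcome by hiding the slow variables in the digits of the state with a homophonic cipher.

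## 3. THE THEOREM PROOFS

### 3.1. The partition fits the characteristic but not the noise

Write $\langle y,z\rangle_t=t^{-1}\sum_{s\le t}y[s]z[s]$ and $\|z\|_t^2=\langle z,z\rangle_t$. Let $\Pi_t$ be the orthogonal projection in $\mathbb R^t$ onto the sequences $g(U[s])$ with $g$ constant on the cells of $\mathcal P_{l(t)}$. It acts by averaging within cells, and $L_*[t]=\|Y-\Pi_tY\|_t^2$.

Enlarge $C$ so that it bounds all noise terms and state components. The number $\nu(t)$ of cells meeting $[-C,C]^d$ satisfies

$$\operatorname{rank}\Pi_t\le\nu(t)\le(2^{l(t)+1}C+2)^{l(t)}=o(\log t).$$

In Sections 3.1 and 3.2, limits involving the noise hold almost surely, or in probability if a term of type (N4) is present.

**Lemma 1.** *For almost every $\theta$, one has $\|\Pi_t\xi\|_t\to0$, and $\|f(U)-\Pi_tf(U)\|_t\to0$ for each bounded Borel $f$.*

*Proof.* Let $\bar f_l$ be the $\mu$-average of $f$ over the cells of $\mathcal P_l$, taken as zero on null cells. The partitions are nested and generate the Borel sets, so $\bar f_l\to f$ $\mu$-almost everywhere. Apply (3) to $\sup_{l\ge L}|\bar f_l-f|^2$ and let $L\to\infty$. This gives

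$$\|f(U)-\bar f_{l(t)}(U)\|_t\to0\quad\text{almost surely}, \tag{10}$$

which implies the second assertion.

For the first assertion, each noise term can be treated separately. Cell averages do not exceed the maximum, so

$$\|\Pi_tz\|_t^2\le\max_{s\le t}|z[s]|\cdot\frac1t\sum_{B\in\mathcal P_{l(t)}}\Big|\sum_{s\le t}z[s]\mathbf 1_B(U[s])\Big|. \tag{11}$$

*Type (N1).* For $z=\xi$, each inner sum in (11) is a martingale with bounded increments. By Azuma's inequality, its modulus exceeds $t^{3/4}$ with probability at most $2\exp(-\sqrt t/(2C^2))$. By the Borel–Cantelli lemma, (11) is almost surely $O(\nu(t)t^{-1/4})$.

*Type (N2).* Here $\mu$ is the law of $U[s]$. Let $g$ be the regression of $\chi$ on $U$. By (10), it suffices to bound (11) for $z[s]=\chi[s]-\bar g_{l(t)}(U[s])$. The variables $z_B[s]=z[s]\mathbf 1_B(U[s])$ have mean zero.

Put $w=\lceil t^{1/4}\rceil$. For $s>w$, define $U'[s]$ and $z'_B[s]$ in the same way from the trajectory restarted at time $s-w$ from a fixed state. Let $I[s]$ be the indicator that $U'[s]$ is within $\delta_w$ of a cell boundary. Then

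$$\sum_B|z_B[s]-z'_B[s]|\le\delta_w+4CI[s],\qquad\mathbf MI[s]\le\beta_t,$$

where $\beta_t$ is the $\mu$-measure of the points within $2\delta_w$ of a cell boundary. Since $\int_0^1\beta_t\,d\theta\le4d\,2^{l(t)}\delta_w$ is summable in $t$, we have $\beta_t\to0$ for almost every $\theta$.

The variables $z'_B[s]$ and $I[s]$ depend only on $e[s-w+1],\dots,e[s]$. Split the times into $w$ residue classes and apply Hoeffding's inequality to each class. Each of the $\nu(t)+1$ sums $\sum_sz'_B[s]$, $\sum_sI[s]$ then deviates from its mean by more than $t^{3/4}$ with probability at most $2w\exp(-c_0t^{1/4})$, for a constant $c_0>0$. These bounds are summable. Hence (11) is almost surely

$$O\big(w/t+\delta_w+\beta_t+\nu(t)t^{-1/4}\big).$$

*Type (N3).* Since $\Pi_t$ is $\mathcal U$-measurable, $\mathbf M\|\Pi_t\xi'\|_t^2=O(\nu(t)/t)$. This is summable along $t=k^2$. Along these times, therefore, $\limsup\|\Pi_t\xi\|_t^2\le\limsup\|\xi''\|_t^2$ almost surely. The right side has expectation at most $\eta$, and $\eta$ is arbitrary, so the left side is zero.

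Now let $(k-1)^2<t\le n=k^2$. Write $\Pi_t\xi=g(U)$ with $|g|\le C$ and $g$ constant on the cells of $\mathcal P_{l(t)}$. Then $g$ is also constant on the cells of $\mathcal P_{l(n)}$, so

$$t\|\Pi_t\xi\|_t^2=\sum_{s\le t}g(U[s])\xi[s]\le nC\|\Pi_n\xi\|_n+C^2(n-t)=o(t).$$

*Type (N4).* Apply Lemma A1 of the Appendix to $\Gamma_{ss'}=C^{-2}\mathbf M\{\xi[s]\xi[s']\mid\mathcal U\}$. For any $\eta,\delta\in(0,1)$ there is a $\tau$ such that, for all $t$,

$$C^{-2}\mathbf M\|\Pi_t\xi\|_t^2\le\delta^2+\eta+(2\tau+1)(3/\delta)^{\nu(t)}/t .$$

The last term tends to zero because $\nu(t)=o(\log t)$. Letting $\eta,\delta\to0$ finishes the proof. ∎

### 3.2. Proof of Theorem 1

For bounded Borel $f$, Lemma 1 gives

$$\langle f(U),\xi\rangle_t=\langle f(U),\Pi_t\xi\rangle_t+\langle f(U)-\Pi_tf(U),\xi\rangle_t\to0. \tag{12}$$

Also $Y-\Pi_tY-\xi=(m(U)-\Pi_tm(U))-\Pi_t\xi$. All these sequences are bounded, so Lemma 1 yields

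$$L_*[t]-\|\xi\|_t^2\to0. \tag{13}$$

By (4), $m_j[t](x)$ is the ratio of $t^{-1}\sum_{s\le t}Y[s]K_j(x,U[s])$ to $t^{-1}\sum_{s\le t}K_j(x,U[s])$. By (3) and (12), these averages converge for each $x$ to the numerator and denominator of (8). They are equicontinuous on the compact cube, so the convergence is uniform. The limiting denominator is continuous and positive on $\operatorname{supp}\mu$. Hence

$$\Delta_j[t]:=\sup_{\operatorname{supp}\mu}|m_j[t]-\Phi_j|\to0 .$$

Extend $\Phi_j$ by zero off the support. Then

$$Y[s]-m_j[s-1](U[s])=\xi[s]+(m-\Phi_j)(U[s])+\rho[s],$$

where $|\rho[s]|\le\Delta_j[s-1]+C\,\mathbf 1\{U[s]\notin\operatorname{supp}\mu\}$. It follows that $\|\rho\|_t\to0$. In the case of convergence in probability, this uses $\mathbf M\Delta_j[s]^2\to0$, which holds by boundedness. Expanding the square and using (3), (12) and (13), we obtain

$$L_j[t]-L_*[t]\to b_j:=\|\Phi_j-m\|^2. \tag{14}$$

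By Lemma A2 and bounded convergence, $\inf_jb_j=0$. If $d=\infty$, first approximate $m$ by its conditional expectation under $\mu$ given finitely many coordinates.

The numbers $b_j$ do not depend on $\theta$. So for all but countably many $\theta$, none of them equals $\theta\varepsilon$. Let $j$ be the first index with $b_j<\theta\varepsilon$. Applying (14) to the indices $1,\dots,j$ proves (a).

For (b), let $F_k$ be the limit of $f_{\varepsilon_k}[t]$. Each term of (7) converges uniformly on the support, and the $k$-th summand is bounded by $2^{1-k}$ for all $t$. Hence (7) converges uniformly to the continuous function

$$\Phi=F_1+\sum_{k\ge1}\operatorname{sat}_k(F_{k+1}-F_k).$$

By Chebyshev's inequality, the set where $|F_k-m|>2^{-k}$ for some $k$ has measure at most $\sum_k4^k\varepsilon_k=\varepsilon$. Outside this set no truncation is active, and the series telescopes to $m$.

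Furthermore, $m=F_1+\sum_k(F_{k+1}-F_k)$ in $L^2(\mu)$, and $|y-\operatorname{sat}_ky|\le|y|$. Therefore

$$\|\Phi-m\|\le\sum_k\big(\sqrt{\varepsilon_k}+\sqrt{\varepsilon_{k+1}}\big)\le\sqrt\varepsilon .$$

For (c), the measures $\lambda$ and $\mu$ have the same support, so the same passage to the limit works in $L^2(\lambda)$. Now

$$\|F_{k+1}-F_k\|_{L^2(\lambda)}\le2\sqrt A\,8^{-k/2}\le2^{1-k}\sqrt A .$$

No projection is active in the limit, and the series sums to $m$. ∎

### 3.3. Proof of Theorem 2

*Step 1: slow variables.* The construction has independent levels $k=1,2,\dots$. The integers $2\le T_1<T_2<\cdots$ and the rational numbers $\eta_k\in(0,1)$ will be chosen in Step 4.

Level $k$ uses two independent white sequences with values in $\mathbb Z/2^k\mathbb Z$. The symbols $a_k[t]$ are uniform. The perturbations $\varphi_k[t]$ vanish with probability $1-\eta_k$ and are otherwise uniform on the nonzero elements. Define the register

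$$G_k[t]=(a_k[t-T_k+1],\dots,a_k[t]).$$

Let $S_k[t]$ be its most frequent symbol, with ties resolved in favour of the symbol seen last. Put

$$D_k[t]=S_k[t]+\varphi_k[t].$$

By symmetry, $S_k[t]$ and $D_k[t]$ are uniform.

The symbol $S_k$ stays constant on $[0,n]$ if, at time 0, any two symbol counts differ by more than $2n$. For fixed $k$ and $n$, the central limit theorem shows that this has probability tending to 1 as $T_k\to\infty$.

Group the variables into words

$$\zeta_1=D_1,\qquad\zeta_k=(G_{k-1},D_k)\quad(k\ge2).$$

At a fixed time, $(\zeta_1,\dots,\zeta_k)$ has a strictly positive law with rational probabilities. This law involves $T_i,\eta_i$ only for $i<k$, because $D_k$ is uniform and independent of the lower levels.

*Step 2: encoding.* Let $Q_k$ be a common denominator of the conditional probabilities of $\zeta_k$ given $(\zeta_1,\dots,\zeta_{k-1})$. For each value of the earlier words, split $\{0,\dots,Q_k-1\}$ into classes labelled by the values of $\zeta_k$, with sizes proportional to these probabilities. Let $\kappa_k$ be the smallest class size. It can be made as large as desired by enlarging $Q_k$.

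Fix a permutation $\pi_k$ of $\{0,\dots,Q_k-1\}$. At time $t$, use fresh noise to pick a uniform element of the class determined by $\zeta_1[t],\dots,\zeta_k[t]$. Let $c_k[t]$ be its image under $\pi_k$, and put

$$W[t]=\sum_{k\ge1}\frac{c_k[t]}{Q_1\cdots Q_k}.$$

The first $k$ digits determine the first $k$ words. Each string of $k$ digits has probability $(Q_1\cdots Q_k)^{-1}$, so $W[t]$ is uniform on $[0,1)$.

We shall have $\kappa_k\ge2^k$. Whatever the words are, almost surely only finitely many digits equal $Q_k-1$, so the digits can be read back from $W[t]$.

*Step 3: the system.* Say that the *flag* is up at time $t$ if $D_k[t]\ne S_k[t]$ for some $k$. This is determined by $W[t]$.

With probability $1/q$, independently of everything else, draw $V[t]$ uniformly from $\{0,\dots,q-1\}$. Otherwise put $V[t]=q-1$ if the flag was up at time $t-1$, and $V[t]=0$ if it was not. The state is

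$$X[t]=(V[t]+W[t])/q .$$

This is a time-invariant system (1). The map $\Xi$ decodes the registers and the flag from the old state, updates them with fresh noise, and encodes the result. All the fresh noise of one step can be generated from one uniform variable $e[t]$.

Consider two trajectories with the same noise. From the first step on, the flag depends only on the current perturbations. So the values of $V$ agree from the second step on. After $T_k$ steps, the first $k$ digits agree as well. Hence the system is uniformly stable.

The stationary solution constructed above is a function of the past noise, so it is ergodic. For a Borel set $B\subset[0,1)$,

$$q^{-2}\operatorname{mes}B\le P\{V[t]=v,\ W[t]\in B\}\le\operatorname{mes}B .$$

This proves (a). The definition of $V$ also gives

$$m(x)\ge1-2/q\ \text{ if the flag is up at }x,\qquad m(x)\le2/q\ \text{ otherwise}. \tag{15}$$

The flag is up with stationary probability at most $\sum_k\eta_k$.

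*Step 4: comparison systems and parameters.* For $s\in\mathbb Z/2^k\mathbb Z$, define a system $E(k,s,\pi_1,\dots,\pi_k)$ by three changes:

- $S_k$ is replaced by the constant $s$;
- the flag uses only the levels $1,\dots,k$;
- the part of $W$ beyond the $k$-th digit is drawn afresh, uniformly from $[0,(Q_1\cdots Q_k)^{-1})$.

The transition law of this system depends only on the first $k$ digits of $W$. The system forgets its initial state in a bounded number of steps. Every value of $(V,c_1,\dots,c_k)$ has positive stationary probability. The system is therefore elementary, and it satisfies (15).

Its flag is up whenever the decoded $D_k$ differs from $s$. Under Lebesgue measure, the decoded words have the law of Step 1. So its conditional mean is at least $1-2/q$ outside a set of Lebesgue measure $2^{-k}$.

Start with $n_0=1$. At stage $k$, choose $\eta_k$ and $Q_k$ so that

$$\eta_k\le\frac{2^{-k}}{q(n_{k-1}+2)},\qquad\kappa_k\ge2^k(n_{k-1}+1)^2. \tag{16}$$

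The finitely many systems $E(k,s,\pi_1,\dots,\pi_k)$ are now defined, and they do not involve $T_k$. By (9), there is an $n_k>n_{k-1}$ such that, for each of them,

$$\mathbf MJ_k\le2\cdot2^{-k},\qquad\text{where }J_k=\operatorname{mes}\{x:\tilde m[n_k](x)<1-3/q\}. \tag{17}$$

Finally, choose $T_k$ so large that $S_k$ is constant on $[0,n_k]$ with probability at least $1-2^{-k}$.

By (16), $\sum_k\eta_k\le1/q$. Together with (15), this proves (b).

*Step 5: choice of the permutations.* Let the $\pi_i$ be independent uniform permutations. Fix $k$, and consider the sample $X[0],\dots,X[n_k]$ from the full system. Condition on $\pi_1,\dots,\pi_k$ and on all the noise except that used to pick class elements at levels $i>k$.

The digit vectors $(c_i[0],\dots,c_i[n_k])$, $i>k$, are then independent. At level $i$, two of the picked elements coincide with probability at most $\binom{n_k+1}2/\kappa_i$. If they are all distinct, their images under $\pi_i$ form a uniform sample without replacement. Such a sample is within $\binom{n_k+1}2/Q_i$ of an independent uniform sample in total variation.

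By (16), these two errors add up to at most $2^{-i}$. So replacing all digits beyond the $k$-th by independent uniform digits changes the law of the sample by at most $2^{-k}$.

Next, outside an event of probability at most $2\cdot2^{-k}$, the symbol $S_k$ is constant on $[0,n_k]$ and $\varphi_i[t]=0$ for all $i>k$ and $-1\le t\le n_k$. In that case the modified sample equals the stationary sample of $E(k,s,\pi_1,\dots,\pi_k)$ with $s=S_k[0]$, built from the same noise. The value $S_k[0]$ is independent of all the noise used by that system.

Thus the law of the sample, averaged over the permutations, is within $3\cdot2^{-k}$ of a mixture of laws for which (17) holds. The statistic $J_k\in[0,1]$ depends only on the sample and the algorithm's randomization. Hence $\mathbf MJ_k\le5\cdot2^{-k}$ in the averaged model.

By Fubini's theorem, some fixed sequence of permutations satisfies $\mathbf M\sum_kJ_k<\infty$. For the corresponding system, $\sum_kJ_k<\infty$ almost surely. The Borel–Cantelli lemma in the variable $x$ gives (c). ∎

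### 3.4. Proof of Theorem 3

Let $\omega$ be a uniformly distributed 2-adic integer. Let $U[t]$ be the number whose binary digits are the 2-adic digits of $\omega+t$, lowest first. This is the dyadic odometer, which is stationary, ergodic and uniform on $[0,1]$. Given $\omega\bmod2^k$, the first $k$ digits of $U[t]$ determine $t\bmod2^k$.

Define the noise independently on consecutive blocks $(n_{k-1},n_k]$, with $n_0=0$. With probability $\gamma_k$, block $k$ is *periodic*: $\xi[t]=\sigma_k(t\bmod2^k)$ for a uniformly random sign pattern $\sigma_k$. Otherwise the block consists of independent fair signs. Put $Y=\xi$.

Suppose block $k$ is periodic. Condition on $\sigma_k$, on $\omega\bmod2^k$, and on the noise up to time $n_{k-1}$. The input still satisfies (3). Up to time $n_k$, the data are those of a model with a $\pm1$-valued step characteristic and with noise vanishing after $n_{k-1}$.

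There are finitely many such models, and their characteristics have norm 1. So $n_k$ can be chosen with

$$P\{\text{block }k\text{ is periodic and }\|\tilde m[n_k]\|<1-c\}\le2^{-k}. \tag{18}$$

For $\tau\ge1$, the correlation $\mathbf M\,\xi[s]\xi[s+\tau]$ equals $\gamma_k$ if both times lie in block $k$ and $2^k$ divides $\tau$. In all other cases it is zero.

For (a), take $\gamma_k=1/k$. The correlation at lag $\tau$ is at most $\max\{1/k:n_k>\tau\}$, which tends to zero. Infinitely many blocks are periodic almost surely, and (18) gives the claim by the Borel–Cantelli lemma.

For (b), take $\gamma_k=1$. The averaged correlation is at most $\sup_k2^{-k}\min(1,n_k/n)$, which tends to zero as $n\to\infty$. The claim again follows from (18). ∎

## 4. CONCLUSIONS

For bounded stationary ergodic Markov systems with observed state, a positive tolerance is both sufficient and necessary for universal estimation of the conditional mean. The data can select a positive limiting bandwidth that meets any prescribed accuracy. Combining such estimates recovers the conditional mean exactly outside a set of prescribed small measure. Insisting on full consistency, even for elementary systems only, forces almost total failure on some uniformly stable system.

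The results are asymptotic and give no convergence rates. Some restriction on the noise is indispensable, as Theorem 3 shows. In particular, Theorem 1 does not cover the regression of one state component on another in an arbitrary ergodic system.

## APPENDIX. AUXILIARY STATEMENTS

**Lemma A1.** *Let $\Gamma$ be a positive semidefinite $t\times t$ matrix with $\Gamma_{ss}\le1$, and let $\Gamma_{ss'}\le\eta$ whenever $|s-s'|>\tau$, where $\eta\ge0$. Then, for any orthogonal projection $\Pi$ of rank at most $\nu$ and any $\delta\in(0,1)$,*

$$\frac1t\operatorname{tr}(\Pi\Gamma)\le\delta^2+\eta+\frac{(2\tau+1)(3/\delta)^\nu}{t}.$$

*Proof.* Let $g_1,\dots,g_t$ be the columns of $G=\Gamma^{1/2}$, and let $P$ be the orthogonal projection onto the range of $G\Pi$. Put $v_s=Pg_s$. In the Frobenius norm,

$$\operatorname{tr}(\Pi\Gamma)=\|G\Pi\|_F^2=\|PG\Pi\|_F^2\le\|PG\|_F^2=\sum_s|v_s|^2 .$$

The vectors $v_s$ lie in the unit ball of a space of dimension at most $\nu$. This ball is covered by at most $(3/\delta)^\nu$ balls of radius $\delta$. Split the indices into groups accordingly.

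For a nonempty group $S$ with mean vector $\bar v$,

$$\sum_{s\in S}|v_s|^2=\sum_{s\in S}|v_s-\bar v|^2+|S|\,|\bar v|^2\le\delta^2|S|+\frac1{|S|}\Big|\sum_{s\in S}g_s\Big|^2 .$$

The last term equals $|S|^{-1}\sum_{s,s'\in S}\Gamma_{ss'}$, which is at most $\eta|S|+2\tau+1$. Summing over the groups completes the proof. ∎

**Lemma A2** (Greblicki et al., 1984). *Let $K\ge0$ be bounded and nonincreasing on $[0,\infty)$, positive near zero, and such that $y^pK(y)\to0$ as $y\to\infty$. For any probability measure $\mu$ on $\mathbb R^p$ and any bounded Borel $f$,*

$$\lim_{h\to0}\frac{\int K(|x-u|/h)f(u)\,\mu(du)}{\int K(|x-u|/h)\,\mu(du)}=f(x)\quad\text{for }\mu\text{-almost every }x .$$

## REFERENCES

Adams, T.M. and A.B. Nobel (1998). "On density estimation from ergodic processes", *Ann. Probab.*, **26**, pp. 794-804.

Alon, N. (2009). "Perturbed identity matrices have high rank: proof and applications", *Combin. Probab. Comput.*, **18**, pp. 3-15.

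Chernyshov, K. (n.d.). "Almost sure convergence under estimating conditional mean based on dependent data", Institute of Control Sciences, Moscow.

Dawid, A.P. (1984). "Statistical theory: the prequential approach", *J. Roy. Statist. Soc. Ser. A*, **147**, pp. 278-292.

Greblicki, W., A. Krzyżak and M. Pawlak (1984). "Distribution-free pointwise consistency of kernel regression estimate", *Ann. Statist.*, **12**, pp. 1570-1575.

Hanneke, S. (2021). "Learning whenever learning is possible: universal learning under general stochastic processes", *J. Mach. Learn. Res.*, **22**; arXiv:1706.01418.

Kulkarni, S.R., S.E. Posner and S. Sandilya (2002). "Data-dependent $k_n$-NN and kernel estimators consistent for arbitrary processes", *IEEE Trans. Inform. Theory*, **48**, pp. 2785-2788.

Morozov, V.A. (1966). "On the solution of functional equations by the method of regularization", *Soviet Math. Dokl.*, **7**, pp. 414-417.

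Morvai, G., S.R. Kulkarni and A.B. Nobel (1999). "Regression estimation from an individual stable sequence", *Statistics*, **33**, pp. 99-118.

Nobel, A.B. (1999). "Limits to classification and regression estimation from ergodic processes", *Ann. Statist.*, **27**, pp. 262-273.

Nobel, A.B. and T.M. Adams (2001). "Estimating a function from ergodic samples with additive noise", *IEEE Trans. Inform. Theory*, **47**, pp. 2895-2902.

Steinwart, I., D. Hush and C. Scovel (2009). "Learning from dependent observations", *J. Multivariate Anal.*, **100**, pp. 175-194.

Yakowitz, S., L. Györfi, J. Kieffer and G. Morvai (1999). "Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences", *J. Multivariate Anal.*, **71**, pp. 24-41.
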